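# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE STOCHASTIC FRANK-WOLFE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distributed Frank-Wolfe algorithms of Lafond, Wai and Moulines rest on one convergence theorem. It states that gradient errors of order $\sqrt{\eta_t/t}$ lead to an optimality gap of the same order, and to a gap of order $\eta_t/t$ when the objective is strongly convex with an interior minimizer. Earlier proofs of such fast rates solve a nonlinear recursion by induction. We give a proof that examines a single iterate, the one at which a rescaled gap is largest. Convexity forces the gradient at that iterate to be small, and the fast rate follows. The argument needs no recursion, case analysis or burn-in period. It proves the full theorem and lowers its constant from 6 to 4. The guarantees for the distributed algorithms are then recovered.

***Index Terms*—** Frank-Wolfe algorithm, inexact gradient, open-loop step size, decentralized optimization

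## 1. INTRODUCTION

Let $\mathcal C\subset\mathbb R^n$ be a compact convex set, such as an $\ell_1$-ball, and let $F$ be convex and differentiable. This paper concerns the problem

$$\min_{\theta\in\mathcal C}\ F(\theta). \tag{1}$$

In distributed applications, $F=\frac1T\sum_{s=1}^T f_s$ and only agent $s$ knows $f_s$. Lafond, Wai and Moulines [1] reduce the communication between agents by running the Frank-Wolfe algorithm [2] on cheap estimates of $\nabla F$. Their guarantees all come from [1, Theorem 1], which turns a bound on the estimation error into a slow rate and a fast rate for the gap $h_t:=F(\theta_t)-F(\theta^\star)$. Here $\theta_t$ is the $t$th iterate and $\theta^\star$ solves (1).

We give a short, self-contained proof of this theorem. The difficulty lies in the fast rate, and our idea is to compare the update direction with the gradient at the *end* of the step. If the rescaled gap $(t-1)h_t$ does not decrease during a step, then the direction is no better than $\theta^\star$ for that gradient. Yet it is nearly optimal over all of $\mathcal C$. When $\theta^\star$ is interior, both statements can hold only if the gradient is small. It then suffices to consider the step after which the rescaled gap is largest.

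### 1.1. Relation to Prior Work

The theorem is quoted in [1] from the preprint [3], whose revised version outlines the argument for step size $1/t$. The descent inequality is combined with a lower bound on the duality gap. For $\eta_t=1$ this gives a recursion of the form

$$h_{t+1}\le h_t-c\sqrt{h_t}/t+\mathcal O(t^{-3/2}).$$

Its right-hand side is not monotone in $h_t$, so the induction that follows requires care. For exact gradients, Wirth, Kerdreux and Pokutta [4, Sec. 3.2] use a burn-in period, two scaling inequalities and a lemma on sequences. That lemma is proved by a two-case induction adapted from Bach [5]. Affine-invariant extensions appear in [6]. Our proof bounds the gradient at one iterate and applies strong convexity only afterwards, so no such recursion arises.

The individual ingredients are known. The use of a ball around an interior minimizer goes back at least to Guélat and Marcotte [7]. Showing that a rescaled error cannot grow once it is large is the idea behind the analysis of herding [8], and it also underlies [4, 5]. Linearization at the new iterate is used by Nesterov and Shikhman [9] and by Cutkosky [10]. Closest to our use of it, Doikov and Nesterov [11, Theorems 2 and 5] observe that the Frank-Wolfe direction is nearly optimal for the new gradient, and deduce the classical $\mathcal O(1/t)$ rate. Our contribution is to combine these ideas into a direct proof of the fast rate. For the slow rate we use the standard argument [12, 13], in telescoped form.

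## 2. STOCHASTIC FRANK-WOLFE ALGORITHM

The stochastic Frank-Wolfe (sFW) algorithm starts from $\theta_1\in\mathcal C$. At iteration $t\ge1$ it receives the gradient with an error $\epsilon_t$ and sets

$$a_t\in\arg\min_{a\in\mathcal C}\ \langle \nabla F(\theta_t)+\epsilon_t,\,a\rangle, \tag{2a}$$

$$\theta_{t+1}=(1-1/t)\,\theta_t+(1/t)\,a_t. \tag{2b}$$

**Assumption 1** *There are $\sigma>0$, $\Delta\in[0,1]$ and a non-decreasing sequence $\eta_t=\eta_t^\Delta\ge1$ such that the event*

$$\|\epsilon_t\|_\infty\le\sigma\sqrt{\eta_t/t}\quad\text{for all }t\ge1 \tag{3}$$

*has probability at least $1-\Delta$.*

An error bound in any $\ell_p$ norm implies (3). Let $\rho$ be the $\ell_1$-diameter of $\mathcal C$. Let $\nabla F$ be $L$-Lipschitz and $F$ be $\mu$-strongly convex on $\mathcal C$, with $\mu\ge0$. Let $\delta\ge0$ be the distance from $\theta^\star$ to the boundary of $\mathcal C$. As in [3], the constants $L,\mu,\delta$ refer to the Euclidean norm $\|\cdot\|$. The proof is the same for any norm bounded by $\|\cdot\|_1$, if gradients are measured in its dual norm.

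**Theorem 1** *Let $K:=\rho\sigma+L\rho^2/2$. Under Assumption 1, with probability at least $1-\Delta$, the sFW iterates satisfy*

$$F(\theta_t)-F(\theta^\star)\le\min\left\{2K\sqrt{\frac{\eta_t}{t}},\ \frac{4K^2}{\delta^2\mu}\,\frac{\eta_t}{t}\right\}\quad\text{for all }t\ge2. \tag{4}$$

*The second entry is read as $+\infty$ if $\delta\mu=0$, and both are if $L=\infty$.*

**Proof.** We work on the event (3), fix $t\ge2$, and put $u_k:=(k-1)h_k$. Thus $u_1=0$ and $u_k\ge0$.

Let $g$ be any vector. The closed ball of radius $\delta$ about $\theta^\star$ lies in $\mathcal C$, so some $b\in\mathcal C$ has $\langle g,\theta^\star-b\rangle=\delta\|g\|$. By (2a), $\langle\nabla F(\theta_k)+\epsilon_k,\,a_k-b\rangle\le0$. Hence, for every $k\ge1$,

$$\langle g,a_k-\theta^\star\rangle+\delta\|g\|=\langle g,a_k-b\rangle\le\rho\|g-\nabla F(\theta_k)\|+\rho\|\epsilon_k\|_\infty. \tag{5}$$

*Fast rate.* Choose $k\in\{1,\dots,t-1\}$ to maximize $u_{k+1}$, and take $g=\nabla F(\theta_{k+1})$. By this choice, convexity and (2b),

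$$\begin{aligned}0\le u_{k+1}-u_k&=(k-1)(h_{k+1}-h_k)+h_{k+1}\\&\le\langle g,\ (k-1)(\theta_{k+1}-\theta_k)+\theta_{k+1}-\theta^\star\rangle=\langle g,a_k-\theta^\star\rangle.\end{aligned}\tag{6}$$

We may therefore drop the first term of (5). As $\|\theta_{k+1}-\theta_k\|\le\rho/k$, this leaves

$$\delta\|g\|\le L\rho^2/k+\rho\|\epsilon_k\|_\infty\le2K\sqrt{\eta_t/k}. \tag{7}$$

Strong convexity gives Polyak's inequality [14],

$$h_{k+1}\le\langle g,\theta_{k+1}-\theta^\star\rangle-\frac\mu2\|\theta_{k+1}-\theta^\star\|^2\le\frac{\|g\|^2}{2\mu}. \tag{8}$$

So $u_t\le u_{k+1}=k\,h_{k+1}\le2K^2\eta_t/(\delta^2\mu)$. Dividing by $t-1\ge t/2$ proves the second bound in (4).

*Slow rate.* For any $k<t$, take $g=\nabla F(\theta_k)$. The descent inequality for an $L$-Lipschitz gradient gives $k(h_{k+1}-h_k)\le\langle g,a_k-\theta_k\rangle+L\rho^2/(2k)$. Convexity gives $h_k\le\langle g,\theta_k-\theta^\star\rangle$. Adding the two and using (5),

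$$u_{k+1}-u_k\le\langle g,a_k-\theta^\star\rangle+\frac{L\rho^2}{2k}\le K\sqrt{\eta_t/k}. \tag{9}$$

Comparison with an integral shows $\sum_{k\le t}k^{-1/2}\le2\sqrt t-1$, so $\sum_{k<t}k^{-1/2}\le2\sqrt t-2/\sqrt t$. Summing (9) over $k<t$ therefore yields $u_t\le2K(t-1)\sqrt{\eta_t/t}$, which is the first bound in (4). **Q.E.D.**

Theorem 1 contains [1, Theorem 1]. The first bound is identical, and the second has the factor 4 in place of 6. The additional hypothesis in [1] that $\eta_t/t$ decreases to zero is not needed. The rest of the paper gives consequences of the argument.

### 2.1. Other Step Sizes

The proof of the fast rate contains a one-step inequality that holds for all step sizes and all errors.

**Proposition 1** *Let $\delta\mu>0$, and replace $1/t$ in (2b) by any $\gamma_t\in(0,1]$. Then*

$$h_{t+1}\le\max\left\{(1-\gamma_t)h_t,\ \frac{(\rho\|\epsilon_t\|_\infty+L\rho^2\gamma_t)^2}{2\delta^2\mu}\right\}. \tag{10}$$

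**Proof.** Take $g=\nabla F(\theta_{t+1})$. As in (6), convexity gives

$$h_{t+1}-(1-\gamma_t)h_t=(1-\gamma_t)(h_{t+1}-h_t)+\gamma_th_{t+1}\le\gamma_t\langle g,a_t-\theta^\star\rangle.$$

If the left-hand side is positive, then (5) gives $\delta\|g\|\le\rho\|\epsilon_t\|_\infty+L\rho^2\gamma_t$, and (8) completes the proof. **Q.E.D.**

For example, the revised version of [3] takes $\gamma_t=2/(t+1)$ and errors of size at most $\sigma(\eta_t/(t+1))^\alpha$, with $0<\alpha\le1$. The second entry of (10) is then at most

$$\beta_t:=\frac{(\rho\sigma+2L\rho^2)^2}{2\delta^2\mu}\Big(\frac{\eta_t}{t+1}\Big)^{2\alpha}.$$

We have $\gamma_1=1$, and $1-\gamma_t\le(t/(t+1))^2\le\beta_t/\beta_{t-1}$ for $t\ge2$. Iterating (10) gives $h_{t+1}\le\beta_t$ for all $t\ge1$, which is the Frank-Wolfe rate stated there, up to a constant. With exact gradients, it is $\mathcal O(1/t^2)$ from the first iteration.

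## 3. DISTRIBUTED FW ALGORITHM

From now on, $F=\frac1T\sum_sf_s$ and $\|\nabla f_s\|_\infty\le B$ on $\mathcal C$ for all $s$.

In the communication-efficient algorithm of [1] for star networks, the hub makes $t$ independent uniform draws of an agent at iteration $t$. For each draw, the agent sends each coordinate of its gradient with probability $p/n$, using fresh randomness. The hub estimates $\nabla F(\theta_t)$ by $n/(pt)$ times the sum of the received vectors. This positive factor has no effect on (2a). For completeness we check Assumption 1, following [1, Proposition 1].

**Proposition 2** *For $\Delta\in(0,1]$, this estimate satisfies Assumption 1 with $\sigma=\sqrt2\,nB/p$ and $\eta_t=\log(4nt^2/\Delta)$.*

**Proof.** Let $M=nB/p$. Given the past, each coordinate of the estimate is an average of $t$ independent variables in $[-M,M]$, and its mean is the corresponding coordinate of $\nabla F(\theta_t)$. By Hoeffding's inequality [15], such an average deviates from its mean by more than $x$ with probability at most $2e^{-tx^2/(2M^2)}$. For $x=\sigma\sqrt{\eta_t/t}$ this equals $\Delta/(2nt^2)$. The sum over all coordinates and iterations is $\pi^2\Delta/12<\Delta$. **Q.E.D.**

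With probability at least $1-\Delta$, Theorem 1 now gives the rate $\mathcal O(\sqrt{\log(t)/t})$, and the rate $\mathcal O(\log(t)/t)$ when $\delta\mu>0$.

## 4. DECENTRALIZED FW ALGORITHM

On a general network, the agents average their vectors by gossip. One round multiplies by a non-negative doubly stochastic matrix $W$. With $J=\frac1T\mathbf 1\mathbf 1^\top$, assume that $\lambda:=\|W-J\|_2<1$ and that each $\nabla f_s$ is $L$-Lipschitz. Each gossip stage of iteration $t$ uses $\ell_t=\mathcal O(\log t)$ rounds, chosen so that $\lambda^{\ell_t}\le t^{-1/2}$.

Agent $s$ holds a parameter $\tilde\theta_t^s$, and all agents start from the same point of $\mathcal C$. Iteration $t$ of the decentralized algorithm of [1] has three steps.

1. Each agent selects $\min\{p_t,n\}$ coordinates (on average, if the selection is random), where $p_t\ge c\sqrt t$ for some $c>0$. The vectors $\nabla f_s(\tilde\theta_t^s)$ are set to zero outside the union of the selections and gossiped. Agent $s$ obtains $g_t^s$.
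2. Agent $s$ computes $a_t^s\in\arg\min_{a\in\mathcal C}\langle g_t^s,a\rangle$.
3. The vectors $(1-1/t)\tilde\theta_t^s+(1/t)a_t^s$ are gossiped. Agent $s$ obtains $\tilde\theta_{t+1}^s$.

**Corollary 1** *With probability one, the average $\bar\theta_t=\frac1T\sum_s\tilde\theta_t^s$ satisfies (4) with $\eta_t=1$ and $\sigma=\max\{2Bn/c,\ \sqrt T(B+\sqrt2L\rho)\}$.*

**Proof.** Gossip forms convex combinations and preserves averages. Moreover, $\|W^\ell-J\|_2\le\lambda^\ell$ and $(W^\ell-J)\mathbf 1=0$. So if the inputs lie in a Euclidean ball of radius $R$, each output at iteration $t$ is within $R\sqrt{T/t}$ of their average. Applied to Step 3 of the previous iteration, this gives $\|\tilde\theta_t^s-\bar\theta_t\|\le\rho\sqrt{2T/t}$, which also holds at $t=1$.

If $p_t\ge n$, every coordinate is selected. Applying the same estimate to each coordinate in Step 1 gives

$$\|g_t^s-\nabla F(\bar\theta_t)\|_\infty\le B\sqrt{T/t}+L\rho\sqrt{2T/t}\le\sigma/\sqrt t.$$

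If $p_t<n$, then $\sqrt t<n/c$, and the error is at most $2B\le\sigma/\sqrt t$.

Each $a_t^s$ therefore satisfies (5) at $\bar\theta_t$, with $\sigma/\sqrt t$ in place of $\|\epsilon_t\|_\infty$. Since (5) is affine in the direction, it also holds for $\bar a_t=\frac1T\sum_sa_t^s\in\mathcal C$. Finally, $\bar\theta_{t+1}=(1-1/t)\bar\theta_t+(1/t)\bar a_t$. The proof of Theorem 1 uses the optimality in (2a) only through (5), so it applies unchanged. **Q.E.D.**

When $\delta\mu>0$, the rate is $\mathcal O(1/t)$, which implies the rate $\mathcal O(\log(t)/t)$ stated in [1]. As in [1, Proposition 2], the error bound grows with $n$. The corollary does not measure the quality of the coordinate selection while $p_t<n$.

## 5. CONCLUSIONS

Both rates of the sFW algorithm follow from inequality (5). With the gradient at the start of each step, it telescopes to the slow rate. With the gradient at the end of one well-chosen step, it gives the fast rate. The second argument removes the nonlinear recursion of earlier proofs, and it extends to arbitrary step sizes and to averaged update directions.
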